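# Dual-quaternion trajectory tracking through an unknown non-invertible sensor: feasibility and sharp safety bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a vehicle can track a prescribed true pose if its only sensor is an unknown function of the pose, its velocity is subject to an unknown smooth disturbance, and no ground truth is available. The vehicle is kinematic, fully actuated and starts at a known pose. The sensor need not be invertible and may return a single number.

For analytic sensors and known actuation, the tracking error can be made to vanish with the noise if and only if the sensor has no continuous symmetry. The accuracy is governed by an integer, the order of the sensor. For order at most $k$ and noise bounded by a small $\sigma$, an explicit controller with bounded inputs keeps the true error $O(\sigma^{1/(k+2)})$ for all time on any path of finite length, however often it is traversed. This exponent cannot be improved near any smooth sensor that has order $k$ along an arc of a smoothly embedded reference. A scalar sensor drawn from a squared-exponential Gaussian process almost surely has order one along a given path, so one unknown channel gives error $O(\sigma^{1/3})$ in all six degrees of freedom.

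With more smoothness, we also treat arbitrary bounded references and an unknown actuation matrix. In the latter case tracking holds up to a fixed automorphism of the pose group.

## I. Introduction

Aerial and underwater vehicles are pushed by flows that have not been measured, and they are steered by instruments that the environment can corrupt. Learning-based control handles the first difficulty well. When the state is measured, Gaussian process (GP) regression estimates the disturbance, and its error bounds become bounds on the tracking error [2], [3].

Yago Nieto, Anahory Simoes, Giribet and Colombo [1] brought the second difficulty into this framework. Their dual-quaternion controller receives a corrupted pose $Q\circ Q_\rho$. In their main example, a magnetic anomaly deflects the yaw reading and, through imperfect motor allocation, causes a loss of altitude. Their analysis represents these effects as a perturbation of the commanded velocity and assumes that noisy samples of the perturbation are available for training. A vehicle carrying only the corrupted sensor has no such samples. This raises a more basic question. Which sensors allow the true pose to be tracked when the sensor itself is unknown, and how accurately?

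We answer it for fully actuated kinematic vehicles with known initial pose. The reading is $h(Q)$ plus noise of size at most $\sigma$, where $h$ is an unknown smooth map into $\mathbb R^m$ and $m\ge1$ is arbitrary. The disturbance is an unknown smooth function of time and pose. The controller knows only bounds on derivatives and on a nondegeneracy constant. The key quantity is the *order* of the sensor: the highest order to which the change in $h$ under an infinitesimal rigid displacement can vanish. The results hold for small noise, and all but the last assume known actuation.

1. **Feasibility.** An analytic sensor permits vanishing tracking error if and only if it has no continuous symmetry. When it has one, knowing $h$ exactly does not help (Corollary 1).
2. **Accuracy.** Order at most $k$ gives error $O(\sigma^{1/(k+2)})$ for all $t\ge0$ on paths of finite length (Theorem 1). For arbitrary bounded references, the exponent approaches this value as the smoothness grows (Theorem 2).
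3. **Optimality.** No controller improves the exponent near any smooth sensor that has order $k$ along an arc of a smoothly embedded reference (Theorem 4). With $N$ Gaussian samples per unit time and a finite horizon, the corresponding rate is $N^{-1/(2k+4)}$, up to a logarithm (Theorem 5).
4. **Unknown actuation.** If the order bound holds on a large enough ball and the data are smooth enough, the bounds in item 2 survive an unknown constant actuation matrix, up to one automorphism of the pose group (Theorem 3).

In particular, one scalar GP field suffices to control the full pose. So does one magnetometer axis in a uniform field perturbed by a non-aligned dipole, without a map, a gyroscope or a position sensor.

To our knowledge, these are the first true-pose tracking guarantees for a sensor that is unknown, nonparametric and non-invertible. The closest guarantees assume that an observation can be decoded. Dean and Recht [4] use known linear dynamics and a second sensor for training. Mhammedi et al. [5] need no labels, but use linear latent dynamics and repeated trajectories. The self-calibration results in [6], [7] concern finitely many unknown parameters. Magnetic odometry recovers motion from an unknown field and its gradient, typically with a sensor array and inertial measurements [8], [9]. A Cramér–Rao analysis for arrays appears in [10]. That sensorimotor data reveal the rigid motion group is an idea of Philipona, O'Regan and Nadal [11], and exact identifiability goes back to realization theory [12].

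Our tools are the observability rank condition [13], the Chen–Fliess expansion [14], a finite-order version of universal inputs [15], keyframes as used in visual navigation [16], and Yomdin's quantitative Sard theorem [17].

Section II gives the model and defines the order. Section III constructs the controllers. Section IV proves the lower bounds and gives applications. Section V discusses limitations.

## II. Pose kinematics and sensor model

### A. Nomenclature and dual quaternions

A pose with unit attitude quaternion $q$, rotation matrix $R$ and position $p$ is the unit dual quaternion $Q=q+\frac{\varepsilon}{2}\tilde p\circ q$. The angular velocity $\omega$ is expressed in the body frame. We allow either convention for the linear velocity $v$.

- (a) If $v$ is expressed in the body frame, $G$ is the group of unit dual quaternions.
- (b) If $v$ is expressed in the inertial frame, as in [1], $G$ is the same set with product $(q,p)(q',p')=(q\circ q',p+p')$.

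In both cases $G$ is a simply connected Lie group of dimension six. The kinematics are $\dot Q=Q\xi$ with $\xi=(\omega,v)\in\mathbb R^6$.

| Symbol | Meaning |
|---|---|
| $d$ | Left-invariant distance induced by the Euclidean norm of $\xi$ |
| $X_\xi\varphi(Q)$ | Derivative of $\varphi(Q\exp t\xi)$ at $t=0$, with $X_i=X_{e_i}$ |
| $Z_\zeta\varphi(Q)$ | Derivative of $\varphi(\exp(t\zeta)Q)$ at $t=0$ |
| $X_I$ | $X_{i_1}\cdots X_{i_l}$ for a word $I=i_1\cdots i_l$ of length $\lvert I\rvert=l$ |
| $D\varphi$ | Matrix with columns $X_1\varphi,\dots,X_6\varphi$ |

The fields $X_\xi$ and $Z_\zeta$ commute. Writing $|Q|=d(1,Q)$, we have

$$|PQ|\le|P|+|Q|,\qquad |PQP^{-1}|\le\|\mathrm{Ad}_P\|\,|Q|. \tag{1}$$

### B. Disturbance and measurement model

The plant is

$$\dot Q=Q\big(Bu+\rho(t,Q)+w(t)\big),\qquad y=h(Q)+\nu(t),\qquad Q(0)=1. \tag{2}$$

Here $u$ is the command and $B$ is a constant actuation matrix. The disturbance $\rho$ and the $\mathbb R^m$-valued sensor $h$ are unknown. The noises are arbitrary measurable signals with $\|w\|,\|\nu\|\le\sigma$. A controller computes $u$ causally from $y$ and from a known reference $Q_d$.

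The sensor of [1] corresponds to $h(Q)=Q\circ Q_\rho(Q)\in\mathbb R^8$. Allowing $\rho$ to depend on time covers both functions of the pose and functions of the tracking error, which are the two kinds used there.

Define the *jet map* $J_k=(X_Ih)_{|I|\le k}$, including the empty word. We write $J$ when $k$ is fixed.

**Assumption 1.** The noise level $\sigma$, integers $k\ge0$ and $s\ge k+3$, and a constant $K\ge2$ are known, and the following hold.

1. The reference $Q_d:[0,\infty)\to G$ is $1$-Lipschitz, with $Q_d(0)=1$ and $|Q_d(t)|\le K$. Let $\Gamma$ be the closure of its image and $W$ the closed $1/K$-neighborhood of $\Gamma$.
2. The maps $h$ and $\rho$ are $C^s$. Their derivatives of orders $0,\dots,s$ along $\partial_t,X_1,\dots,X_6$ are bounded by $K$ on $[0,\infty)\times W$.
3. On $W$, $\|DJ_k\,\xi\|\ge\|\xi\|/K$ for all $\xi$.

Unless stated otherwise, constants $C,c>0$ and those in $O(\cdot)$ depend only on $k,s,K,m$.

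### C. The order of a sensor

Let $\operatorname{ord}_Q\varphi$ be the smallest length of a word $I$ with $X_I\varphi(Q)\ne0$, or $\infty$ if there is none. The *order of $h$ at $Q$* is

$$\kappa(Q)=\sup_{\zeta\ne0}\operatorname{ord}_Q(Z_\zeta h).$$

We say that $h$ has a *continuous symmetry* if $Z_\zeta h\equiv0$ for some $\zeta\neq0$.

Order zero means that $h$ is an immersion, so $m\le5$ forces $\kappa\ge1$. Every order occurs: the sensor $(q,p_1,p_2,p_3^{k+1})$ has order $k$ on $\{p_3=0\}$.

**Lemma 1.** *The matrix $DJ_k(Q)$ is injective if and only if $\kappa(Q)\le k$. If $h$ is analytic on a connected open set and has no continuous symmetry, then $\kappa$ is bounded on each compact subset.*

*Proof:* Since $Z_\zeta X_Ih=X_IZ_\zeta h$, we have $Z_\zeta J_k(Q)=0$ exactly when $\operatorname{ord}_Q(Z_\zeta h)>k$. The map $\zeta\mapsto Z_\zeta(Q)$ is an isomorphism onto the tangent space. This proves the first claim.

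The subspaces $\{\zeta:Z_\zeta J_k(Q)=0\}$ decrease with $k$. By analyticity, every $\zeta$ in their intersection satisfies $Z_\zeta h\equiv0$. One of the subspaces is therefore zero. Injectivity persists in a neighborhood of $Q$, and compactness finishes the proof. □

Thus item 3 of Assumption 1 is a quantitative form of $\kappa\le k$. It does not require a reading to determine the pose, even locally.

## III. Learning-based trajectory tracking control

### A. Learning the sensor by probing

We first construct one short maneuver that measures derivatives of $h$ and separates them from the disturbance. Put $Y_i=X_{Be_i}$ for $1\le i\le6$.

**Lemma 2.** *There is a piecewise constant input $u^\circ:[0,1]\to\mathbb R^6$ with $\|u^\circ\|\le1$, depending only on $s$, with the following property. Suppose that Assumption 1 holds, $\|B\|\le K$, $a$ and $\sigma$ are small, and $Q(t)$ is within $1/(2K)$ of $\Gamma$. Apply $u(t+a\tau)=u^\circ(\tau)$ for $0\le\tau\le1$. Then known linear combinations of finitely many readings give estimates $\hat c_I$ with*

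$$\|\hat c_I-Y_Ih(Q(t))\|\le C(\sigma+a^s)\,a^{-|I|} \tag{3}$$

*for all words $I$ in $\{1,\dots,6\}$ with $|I|<s$.*

We call this maneuver a *probe of size $a$*.

*Proof:* Add a letter $0$, with $u_0=1$ and $Y_0=\partial_t+\sum_i\rho_iX_i$. For a word $I=i_1\cdots i_l$, set

$$S_I(\tau)=\int_{0<t_1<\dots<t_l<\tau}u_{i_1}(t_1)\cdots u_{i_l}(t_l)\,dt_1\cdots dt_l .$$

Regard $S(\tau)=\sum_{|I|<s}S_I(\tau)x_I$ as an element of the algebra $\mathcal T$ of polynomials in noncommuting variables $x_0,\dots,x_6$, truncated above degree $s-1$. A constant input gives $S(\tau)=\exp\big(\tau(x_0+\sum_{i\ge1} u_ix_i)\big)$. Concatenating inputs multiplies these elements.

Let $\Sigma$ be the set of elements produced by piecewise constant inputs with $\|u\|\le1$, of any duration. Its linear span is a closed subalgebra containing $1$. Differentiating at $\tau=0$ shows that the span contains every $x_0+\sum u_ix_i$ with $\|u\|\le1$. It therefore contains every generator and equals $\mathcal T$.

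Each $S\in\Sigma$ is invertible, so $S\Sigma$ also spans $\mathcal T$. Any input can thus be prolonged until its element leaves a given proper subspace. Repeating this $\dim\mathcal T$ times yields one input $u^\circ$ and times $\tau_i$ such that the $S(\tau_i)$ form a basis. Rescaling time acts by an invertible diagonal map on $\mathcal T$, so we may take the duration to be $1$.

Suppose first that $w=0$. Applying the fundamental theorem of calculus $s$ times gives

$$h(Q(t+a\tau))=\sum_{|I|<s}a^{|I|}S_I(\tau)\,Y_Ih(t,Q(t))+O(a^s). \tag{4}$$

By Gronwall's inequality, $w$ changes the left side by $O(a\sigma)$. Evaluate (4) at the times $\tau_i$ and invert the fixed matrix $(S_I(\tau_i))$. This recovers every $a^{|I|}Y_Ih$ within $C(\sigma+a^s)$. Keeping the words without the letter $0$ gives (3). □

### B. Control design

Let $t_j=2ja$, $Q_j=Q(t_j)$ and $U=4K+8$. On $[t_j,t_j+a]$ the vehicle performs a probe, from which it computes an estimate $\hat Q_j$ of $Q_j$. On $[t_j+a,t_{j+1}]$ it applies

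$$u=-\frac{U\,\hat z_j}{\max\{Ua,\|\hat z_j\|\}},\qquad \hat z_j=\log\big(Q_d(t_j)^{-1}\hat Q_j\big). \tag{5}$$

Thus $\|u\|\le U$ at all times.

**Lemma 3.** *Let Assumption 1 hold. Suppose that $\|B-\mathrm{Id}\|\le a$, $\|w\|\le a$ and $a\le\Delta$, with $\Delta$ small. If $d(\hat Q_j,Q_j)\le\Delta$ for all $j<n$, then*

$$d(Q(t),Q_d(t))\le5U\Delta\qquad\text{for }0\le t\le t_n+a.$$

*Proof:* Put $z=\log(Q_d^{-1}Q)$ and $z_j=z(t_j)$, and let $\xi_d$ be the reference velocity. While $z$ is small,

$$\dot z=u+\rho-\xi_d+O(a+\|z\|),$$

so $\|\dot z-u\|\le K+\frac32$. Set $\lambda_j=Ua/\max\{Ua,\|\hat z_j\|\}$. Integrating over a cycle gives

$$\|z_{j+1}-(z_j-\lambda_j\hat z_j)\|\le a+2a\big(K+\tfrac32\big)=\tfrac12Ua .$$

Moreover, $z$ moves by at most $2Ua$ during a cycle, and $\|\hat z_j-z_j\|\le2\Delta$.

If $\|z_j\|\ge U\Delta$, then

$$\|z_j\|-2\Delta\ge\tfrac12(\|z_j\|+2\Delta)\ge\tfrac12\max\{Ua,\|\hat z_j\|\}.$$

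It follows that

$$\|z_j-\lambda_j\hat z_j\|\le\|z_j\|-\lambda_j(\|z_j\|-2\Delta)\le\|z_j\|-\tfrac12Ua,$$

and hence $\|z_{j+1}\|\le\|z_j\|$. If $\|z_j\|<U\Delta$, then $\|z_{j+1}\|\le3U\Delta$.

Since $z_0=0$, induction gives $\|z_j\|\le3U\Delta$ and $\|z(t)\|\le5U\Delta$. In particular $z$ stays small. Finally, $d(Q,Q_d)\le\|z\|$. □

### C. Online tracking algorithm

The vehicle estimates its pose by comparing the current probe with a stored one. From now on, words use only the letters $1,\dots,6$.

Put $J^B=(Y_Ih)_{|I|\le k}$, and let $\hat J_j$ be the estimate of $J^B(Q_j)$ from probe $j$. The same probe defines the polynomial map

$$F_j(x)=\Big(\sum_{|H|<s-k}\frac{x^H}{|H|!}\,\hat c_{HI}\Big)_{|I|\le k},\qquad x\in\mathbb R^6,$$

where $x^H$ is the product of the coordinates listed in the word $H$. This is an estimated Taylor polynomial of $x\mapsto J^B(Q_j\exp Bx)$.

> **Algorithm 1.** For $j=0,1,2,\dots$:
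>
> 1. Perform a probe of size $a$, and compute $\hat J_j$ and $F_j$.
> 2. If $j=0$, set $\hat Q_0=1$. Otherwise choose a keyframe $i<j$ with $d(Q_d(t_i),Q_d(t_j))\le3a$. Let $\hat x$ minimize $\|F_i(x)-\hat J_j\|$ over $\|x\|\le22Ua$, and set $\hat Q_j=\hat Q_i\exp\hat x$.
> 3. If $d(Q_d(t_i),Q_d(t_j))>a$ for every keyframe $i<j$, declare $j$ a keyframe and store $(\hat Q_j,F_j)$. In particular, $0$ is a keyframe.
> 4. Apply (5).

The keyframe required in step 2 exists, because $Q_d(t_{j-1})$ is within $a$ of the reference pose of some keyframe $i\le j-1$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\Gamma$ has length (one-dimensional Hausdorff measure) at most $L$, where $L\ge1$. There is a constant $C_*\ge1$ with the following property. Put*

$$a=(C_*L\sigma)^{1/(k+2)}.$$

*If $\sigma$ is small enough, depending also on $L$, and $\|B-\mathrm{Id}\|\le\sigma a^{-k-1}$, then Algorithm 1 stores at most $3L/a$ keyframes and achieves*

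$$d(Q(t),Q_d(t))\le5U\,(C_*L\sigma)^{1/(k+2)}\qquad\text{for all }t\ge0. \tag{6}$$

*Proof:* For small $\sigma$ we have $a^s\le\sigma\le a$ and $\|B-\mathrm{Id}\|\le a$.

The open balls of radius $a/2$ about the reference poses of the keyframes are disjoint. If there are at least two, the connected set $\Gamma$ has length at least $a/2$ in each. There are therefore at most $1+2L/a\le3L/a$ keyframes.

The map $J^B$ is bounded in $C^2$ and is $O(a)$-close to $J$ in $C^1$. Assumption 1 then gives

$$\|J^B(P)-J^B(P')\|\ge c\,d(P,P') \tag{7}$$

whenever $P$ and $P'$ lie within a fixed small distance of a common point of $\Gamma$.

We prove $d(\hat Q_j,Q_j)\le a$ by induction on $j$. It holds for $j=0$. If it holds for all earlier indices, Lemma 3 bounds the tracking error by $5Ua$ up to time $t_j+a$.

Let $i$ be the keyframe used at step $j$. Then $d(Q_i,Q_j)\le(10U+3)a$, so $Q_j=Q_i\exp Bx^*$ for some $x^*$ with $\|x^*\|\le22Ua$. By (3) and Taylor's formula,

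$$\|F_i(x)-J^B(Q_i\exp Bx)\|+\|\hat J_j-J^B(Q_j)\|\le C\sigma a^{-k}\qquad\text{for }\|x\|\le22Ua.$$

The residual at $x^*$ is thus at most $C\sigma a^{-k}$, and so is the residual at $\hat x$. By (7), $d(Q_i\exp B\hat x,Q_j)\le C\sigma a^{-k}$. The bound on $B-\mathrm{Id}$ now gives

$$d(Q_i\exp\hat x,Q_j)\le C\sigma a^{-k}. \tag{8}$$

The same estimate holds at all earlier steps.

These errors accumulate only additively. Indeed, $E_j=\hat Q_jQ_j^{-1}$ satisfies

$$E_j=E_i\cdot Q_j\big(Q_j^{-1}Q_i\exp\hat x\big)Q_j^{-1},$$

so (1) and (8) give $|E_j|\le|E_i|+C\sigma a^{-k}$. Following the chosen keyframes from $j$ back to $0$ takes at most $3L/a$ steps, and $E_0=1$. Using (1) once more,

$$d(\hat Q_j,Q_j)\le C'L\sigma a^{-k-1}=(C'/C_*)\,a,$$

where $C'$ does not depend on $C_*$. Taking $C_*\ge C'$ closes the induction. Lemma 3 gives (6). □

**Remark 1.** The bound holds from the first instant. A reference whose distance from an unsafe set exceeds the right side of (6) is therefore followed safely while the sensor is being learned. The length $L$ is that of the path as a set. A lemniscate flown forever at varying speed counts only once.

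### D. Arbitrary bounded references

A reference may keep visiting new poses forever, and then $L=\infty$. Smoothness still prevents the estimate from drifting.

We use the following theorem of Yomdin [17], in the form stated in [18, Theorem 2.3]. If $P$ is a real polynomial of degree less than $\ell$ on a cube of side $b$ in $\mathbb R^6$, then $\{P(x):\|\nabla P(x)\|\le a\}$ is covered by $C(\ell)$ intervals of length $2ab$.

**Lemma 4.** *Let $\ell\ge7$, and let $\varphi$ be a real $C^\ell$ function on the unit cube of $\mathbb R^6$. For $0<a<1$, the set $\{\varphi(x):\|\nabla\varphi(x)\|\le a\}$ has measure at most $Ca^{(\ell-6)/(\ell-1)}$. The constant depends only on $\ell$ and on a bound for $\|\varphi\|_{C^\ell}$.*

*Proof:* Divide the cube into $O(b^{-6})$ cubes of side $b\asymp a^{1/(\ell-1)}$. On each, the Taylor polynomial of degree $\ell-1$ approximates $\varphi$ within $Cab$, and its gradient approximates $\nabla\varphi$ within $Ca$. By Yomdin's theorem, each cube contributes measure at most $Cab$. The total is $Cab^{-5}$. □

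**Theorem 2.** *Let Assumption 1 hold with $s\ge k+8$, and put $\theta=(s-k-7)/(s-k-2)$. For small $\sigma$ and $\|B-\mathrm{Id}\|\le\sigma^{1/(k+2)}$, there is a controller with $\|u\|\le U$, independent of $h$, $\rho$ and $B$, such that*

$$d(Q(t),Q_d(t))\le C\sigma^{\theta/(k+2)}\qquad\text{for all }t\ge0.$$

*Proof:* Put $a=\sigma^{1/(k+2)}$ and $\ell=s-k-1$, and use the feedback (5). By (3), probe $j$ gives estimates $\hat J_j$ and $\hat M_j$ with

$$\|J(Q_j)-\hat J_j\|+\|DJ(Q_j)-\hat M_j\|\le C_0a.$$

Let $r\le1/(4K)$ be a small constant, fixed below. At step $n$, choose any sensor satisfying Assumption 1, with jet map $J'$, and any poses $P_0=1,P_1,\dots,P_n$ such that, for all $j\le n$,

$$d(P_j,Q_d(t_j))\le r,\qquad \|J'(P_j)-\hat J_j\|+\|DJ'(P_j)-\hat M_j\|\le C_0a .$$

Set $\hat Q_n=P_n$. Assume inductively that the tracking error is at most $r$ up to time $t_n+a$. The true sensor and poses are then one admissible choice. We show that every admissible choice is accurate.

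*Step 1: a map from true poses to fitted poses.* Define

$$\Theta(Q,P)=DJ'(P)^T\big(J'(P)-J(Q)\big).$$

This map is bounded in $C^\ell$. At $(Q_j,P_j)$, with $M=DJ'(P_j)$, we have

$$\Theta=O(a),\qquad D_P\Theta=M^TM+O(a),\qquad D_Q\Theta=-M^TM+O(a). \tag{9}$$

Also $M^TM\succeq K^{-2}\mathrm{Id}$. The implicit function theorem gives radii $r_1,r_2>0$, independent of $r$, $j$ and $n$, with the following property. For $d(Q,Q_j)<r_2$, the equation $\Theta(Q,P)=0$ has exactly one solution $P=\pi_j(Q)$ within $r_1$ of $P_j$. The maps $\pi_j$ are uniformly bounded in $C^\ell$, and

$$d(\pi_j(Q),P_j)\le C\big(a+d(Q,Q_j)\big). \tag{10}$$

If $Q$ is within $r$ of both $Q_i$ and $Q_j$, then $d(P_i,P_j)\le6r$. Choose $r<r_2$ so small that $6r+C(a+r)<r_1$ for small $a$. Uniqueness gives $\pi_i(Q)=\pi_j(Q)$. The $\pi_j$ therefore define a single map $\pi$ on the union of the $r$-balls about the $Q_j$. This union contains the $r/2$-neighborhood of the flown path $Q([0,t_n])$.

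*Step 2: this map is close to the identity on the path.* By (9) and (10), the differential of $\pi$ in left-invariant frames satisfies $D\pi(Q_j)=\mathrm{Id}+O(a)$. The map $\psi(Q)=\pi(Q)Q^{-1}$ obeys

$$\psi^{-1}X_\xi\psi=\mathrm{Ad}_Q(D\pi\,\xi-\xi).$$

Every point of the flown path is within $Ca$ of some $Q_j$. Hence $\|D\psi\|\le Ca$ on the whole path.

The path lies in a fixed compact set. It is covered by a bounded number of coordinate cubes of fixed size inside the domain of $\psi$, independently of $n$. Apply Lemma 4 on these cubes to each of the eight real components of $\psi$. The values of a component on the path form an interval, which must have length at most $Ca^\theta$.

Since $P_0=Q_0=1$, (10) gives $|\psi(Q_0)|\le Ca$. Thus $|\psi(Q_n)|\le Ca^\theta$. By (1) and (10), $d(P_n,Q_n)\le Ca^\theta$. Lemma 3 with $\Delta=Ca^\theta$ gives the stated bound up to time $t_{n+1}+a$. For small $\sigma$ this bound is below $r$, which closes the induction. □

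### E. Unknown actuation

Suppose now that $B$ is known only to lie in a compact set $\mathcal B$ of matrices with $\|B\|,\|B^{-1}\|\le K$.

One ambiguity is unavoidable. Let $\phi$ be an automorphism of $G$ with differential $A$. The substitution $Q=\phi(Q')$ turns (2) into a plant with matrix $A^{-1}B$, sensor $h\circ\phi$, and the same input–output behavior. The next theorem shows that nothing else is lost.

**Theorem 3.** *Let Assumption 1 hold with $s\ge k+5$ and with $W$ replaced by $\{|Q|\le5K^3\}$. Let $\Gamma$ have length at most $L$. For small $\sigma$, there is a controller, independent of $B\in\mathcal B$, $h$ and $\rho$, with the following property. After one probe of size $b=O(\sigma^{(k+1)/(k+2)^2})$, there is an automorphism $\phi$ of $G$ such that*

$$d\big(Q(b)^{-1}Q(b+t),\,\phi(Q_d(t))\big)\le C\sigma^{1/(k+2)}\qquad\text{for all }t\ge0.$$

*The inputs are bounded independently of $\sigma$, the constants may depend on $L$, and $\phi$ and $\phi^{-1}$ are $2K^2$-Lipschitz. If $s\ge k+8$, the length condition can be dropped, with exponent $\theta/(k+2)$.*

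*Proof:* Define $\mu_B(x,x')=B^{-1}[Bx,Bx']$. Since $[X_\xi,X_{\xi'}]=X_{[\xi,\xi']}$,

$$(Y_iY_j-Y_jY_i)J^B(1)=M\,\mu_B(e_i,e_j), \tag{11}$$

where $M$ has columns $Y_lJ^B(1)$. The map $J^B$ is obtained from $J$ by a linear map that is bounded together with its inverse. Hence $\|Mx\|\ge c\|x\|$.

Take $b=\Lambda\sigma^{(k+1)/(k+2)^2}$, with $\Lambda$ a large constant. Since $s\ge k+5$, we have $b^s\le\sigma$ for small $\sigma$. The probe estimates $M$ and the left side of (11) within $C\beta$, where

$$\beta=\sigma b^{-k-2}=\Lambda^{-k-2}\sigma^{1/(k+2)}.$$

Choose $\hat B\in\mathcal B$ so that $\mu_{\hat B}$ minimizes the residual in the estimated equations (11). Then $\|\mu_{\hat B}-\mu_B\|\le C\beta$. Consequently $V=B\hat B^{-1}$ satisfies $\|\mu_V-\mu_{\mathrm{Id}}\|\le C\beta$.

The map $V\mapsto\mu_V$ is an orbit map of $GL(6)$, so it has constant rank. Its fiber over $\mu_{\mathrm{Id}}$ is the group $\mathrm{Aut}$ of Lie algebra automorphisms. The constant rank theorem gives

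$$\operatorname{dist}(V,\mathrm{Aut})\le C\|\mu_V-\mu_{\mathrm{Id}}\|$$

near each point of this fiber. By compactness, the inequality holds on $\{\|V\|,\|V^{-1}\|\le K^2\}$. Choose $A\in\mathrm{Aut}$ with $\|V-A\|\le C\beta$. For small $\sigma$, both $\|A\|$ and $\|A^{-1}\|$ are at most $2K^2$. Since $G$ is simply connected, $A$ is the differential of an automorphism $\phi$.

After the probe, command $u=\hat B^{-1}u'$, and put $Q'(t)=\phi^{-1}(Q(b)^{-1}Q(b+t))$. Then $Q'$ obeys (2) with input $u'$ and with the following data:

- actuation matrix $A^{-1}V=\mathrm{Id}+O(\beta)$;
- sensor $h(Q(b)\phi(\cdot))$;
- disturbance $A^{-1}\rho(b+t,Q(b)\phi(\cdot))$;
- noise level at most $2K^2\sigma$.

The map $P\mapsto Q(b)\phi(P)$ sends the $1/K$-neighborhood of $\Gamma$ into $W$. The new plant therefore satisfies Assumption 1 with a larger constant, known in advance. For large $\Lambda$, its actuation matrix meets the tolerance of Theorem 1, or of Theorem 2 in the second case. Apply that theorem to $u'$ and transform back by $\phi$. The controller never needs to know $\phi$. □

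**Remark 2.** The automorphisms are easy to describe. By the Levi–Malcev theorem, after an inner automorphism they fix the rotation algebra and preserve the translations.

In convention (a), Schur's lemma makes them scalar on the translations. Thus $\phi$ is conjugation by a similarity of space. A vehicle with no calibrated component reproduces the reference up to a choice of frame, handedness and unit of length.

In convention (b), the automorphisms are block diagonal. Suppose that $\mathcal B$ consists of couplings $(\omega,v)\mapsto(\omega,v+B_{21}\omega)$, a linear model of the yaw-to-altitude effect in [1]. Then $V$ has identity diagonal blocks and is $O(\beta)$-close to a block diagonal matrix. We may take $A=\mathrm{Id}$, so no ambiguity remains.

## IV. Limits of performance and applications

Throughout this section $B=\mathrm{Id}$. The lower bounds use $w=0$ and allow unbounded inputs. Their constants may depend on the plant and the reference.

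### A. A matching lower bound

Given a smooth curve $g(t)\in G$ with $g(0)=1$, define a new disturbance by

$$\rho^g(t,g(t)Q)=\rho(t,Q)+\mathrm{Ad}_{Q^{-1}}\big(g^{-1}\dot g\big). \tag{12}$$

If an input produces $Q(t)$ under $\rho$, differentiation shows that it produces $g(t)Q(t)$ under $\rho^g$. If the two sets of readings differ by at most $\sigma$, the noise can make them equal. A causal controller then applies the same input in both cases.

**Theorem 4.** *Let $h$ and $\rho$ be smooth, with each derivative bounded near $W$ uniformly in time. Suppose that $Q_d$ is a smooth embedding on $[0,T]$, and that $\kappa(Q_d(t))\ge k$ on some open subinterval. For each $s$ and all small $\sigma$, there is a smooth pair $(h',\rho')$ within $C\sigma^{1/(k+2)}$ of $(h,\rho)$ in $C^s$ with the following property. Every controller incurs*

$$\sup_{0\le t\le T}d(Q(t),Q_d(t))\ge c\,\sigma^{1/(k+2)}$$

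*on one of the two plants, for some admissible noise.*

*Proof:* On the subinterval, the spaces $\{\zeta:\operatorname{ord}_{Q_d(t)}(Z_\zeta h)\ge k\}$ are nonzero. They are kernels of a smooth family of matrices, or all of $\mathbb R^6$ if $k=0$. Near a time where their dimension is smallest, they form a smooth bundle. Choose a smooth section $\zeta(t)$, compactly supported in this neighborhood, with $\int\zeta\,dt\ne0$. Extend it by zero. Taylor's formula gives

$$\|Z_{\zeta(t)}h(P)\|\le C\,d(P,Q_d(t))^k \tag{13}$$

for $P$ near $Q_d(t)$.

For small $\eta>0$, define $g:\mathbb R\to G$ by $g^{-1}\dot g=\eta\zeta$ and $g(0)=1$. Since $Q_d$ is an embedding, there is a smooth compactly supported function $\tau$ on $G$ with $\tau(Q_d(t))=t$ on $[0,T]$. Put

$$\Psi(Q)=g(\tau(Q))\,Q,\qquad h'=h\circ\Psi^{-1},\qquad \rho'=\rho^g.$$

The map $\Psi$ is the identity outside a compact set and is $O(\eta)$-close to the identity in every $C^s$ norm. It is therefore a diffeomorphism with $2$-Lipschitz inverse. The new pair is $O(\eta)$-close to the old one in $C^s$.

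Run a controller on the first plant without noise. Suppose that its trajectory stays within $a$ of the reference on $[0,T]$, where $a\le\eta$. Fix $t$ and let $P=\Psi^{-1}(g(t)Q(t))$. Under the same input, the noiseless reading of the second plant is $h(P)$.

Since $\Psi(Q_d(t))=g(t)Q_d(t)$, left invariance gives $d(P,Q_d(t))\le2a$. Hence $|\tau(P)-t|\le Ca$. As $\vartheta$ runs from $t$ to $\tau(P)$, the curve

$$P_\vartheta=g(\vartheta)^{-1}g(t)Q(t)$$

runs from $Q(t)$ to $P$. It satisfies

$$\frac{d}{d\vartheta}h(P_\vartheta)=-\eta\,Z_{\zeta(\vartheta)}h(P_\vartheta),$$

and $d(P_\vartheta,Q_d(\vartheta))\le Ca$ whenever $\zeta(\vartheta)\ne0$. By (13),

$$\|h'(g(t)Q(t))-h(Q(t))\|\le C\eta\,a^{k+1}. \tag{14}$$

Take $\eta=c_1\sigma^{1/(k+2)}$, with $c_1$ small enough that the right side is at most $\sigma$. For a suitable noise, the second closed loop then follows $gQ$.

Finally, $g(T)=\exp\big(\eta\int\zeta\,dt+O(\eta^2)\big)$. By (1), $d(g(T)Q(T),Q(T))\ge3c_2\eta$ for some $c_2\in(0,1]$. With $a=c_2\eta$, the second plant has error at least $2a$ at time $T$. □

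If the first plant satisfies Assumption 1, the second satisfies it with $2K$ in place of $K$. The exponent in Theorem 1 is therefore optimal in every neighborhood of each such plant.

**Remark 3.** Under the hypotheses of Theorems 1 and 4, exact knowledge of $h$ improves the exponent to precisely $1/(k+1)$.

For the upper bound, take $a=\sigma^{1/(k+1)}$. Let $\hat Q_j$ minimize $\|J(P)-\hat J_j\|$ over a fixed small ball about $Q_d(t_j)$. By (3) and (7) its error is $O(a)$, and Lemma 3 applies.

For the lower bound, take $h'=h$ and $g(t)=\exp(\eta\zeta(t))$. By (13), the readings differ by $O(\eta^{k+1})$ while the tracking error is at most $\eta$. The two trajectories separate by at least $c\eta$.

### B. Which sensors suffice

**Corollary 1.** *Let the reference satisfy item 1 of Assumption 1, and let $h$ be analytic on a connected open set containing $\Gamma$.*

1. *If $h$ has no continuous symmetry, there is a $k$ such that, for every $s$, $h$ satisfies Assumption 1 for all large $K$. For $s\ge k+8$, a controller that does not know $h$ keeps the error $O(\sigma^{\theta/(k+2)})$ for all time, under every disturbance allowed by that assumption.*
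2. *If $h$ has a continuous symmetry, then over any $C^s$ ball of disturbances about zero, the worst-case error of every controller is at least a fixed positive constant. This holds even if $h$ is known and $\sigma=0$.*

*Proof:* The first claim follows from Lemma 1, compactness of $\Gamma$ and Theorem 2.

For the second, let $Z_\zeta h\equiv0$ with $\zeta\ne0$. Take $\rho=0$ and $g(t)=\exp(\eta\chi(t)\zeta)$, where $\chi$ increases smoothly from $\chi(0)=0$ to $\chi(t)=1$ for $t\ge1$. For a fixed small $\eta$, the disturbance (12) lies in the given ball. While $Q$ stays near $\Gamma$, we have $h(gQ)=h(Q)$. The two trajectories give identical readings and are at least $c\eta$ apart at time $1$. □

**Example (one magnetometer axis).** Let $h(Q)=(Re_1)\cdot\mathbf b(p)$, where $\mathbf b$ is a uniform field $\mathbf b_0$ plus the field of a dipole located off the path. Suppose that the dipole moment $\mathbf m$ satisfies $\mathbf m\times\mathbf b_0\ne0$.

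In coordinates centered at the dipole, a symmetry $\zeta=(\omega,v)$ would satisfy

$$\nabla\mathbf b(p)\,\mathbf v(p)-\omega\times\mathbf b(p)=0,$$

with $\mathbf v(p)=v+\omega\times p$ in convention (a) and $\mathbf v(p)=v$ in convention (b). The homogeneous parts of degrees $-4$, $-3$ and $0$ vanish separately. They imply, in turn, $v=0$, $\omega\times\mathbf m=0$ and $\omega\times\mathbf b_0=0$. Hence $\zeta=0$.

By Corollary 1, this one reading suffices to track position and attitude without a map of the field. Without the dipole, translations are symmetries and tracking is impossible.

### C. Sensors drawn from a Gaussian process

**Corollary 2.** *Let the $m$ components of $h$ be independent centered GPs with kernel*

$$\exp\Big(-\frac{\|R-R'\|_F^2+\|p-p'\|^2}{2\lambda^2}\Big),$$

*and fix a reference as in Theorem 1. Almost surely, $\kappa\le1$ on $\Gamma$ and $\kappa\le2$ on $G$. If $m\ge2$, then almost surely $\kappa\le1$ on $G$.*

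*In particular, fix $m=1$, a confidence $\gamma<1$ and a $C^4$ bound on the disturbance. For a suitable $K$ and small $\sigma$, Algorithm 1 achieves*

$$\Pr\big\{d(Q(t),Q_d(t))\le C_\gamma\,\sigma^{1/3}\ \text{ for all }t\ge0\big\}\ge\gamma,$$

*where $C_\gamma$ may depend on the reference, the kernel and the disturbance bound.*

*Proof:* The sample paths are smooth. The squared-exponential process on $\mathbb R^{12}$ has a positive spectral density, so its finite jets at a point are nondegenerate Gaussian vectors. The same is true of $h$, because $Q\mapsto(R,p)$ is an immersion.

For a unit vector $\zeta$, the field $Z_\zeta$ is locally a coordinate field. The $j$-jet of $Z_\zeta h$ at $Q$ is therefore a nondegenerate Gaussian vector of dimension $n_j=m\binom{6+j}{6}$. Its density is bounded uniformly for $(Q,\zeta)$ in compact sets.

We use Bulinskaya's covering argument [19]. Suppose that a compact set of pairs $(Q,\zeta)$ has $r$-nets of size $O(r^{-n})$. If the jet vanishes somewhere on this set and has Lipschitz constant at most $\Lambda$, then its norm is at most $\Lambda r$ at a net point. This has probability $O(r^{n_j-n})$. Let $r\to0$ and then $\Lambda\to\infty$. If $n_j>n$, the jet almost surely has no zero, which means $\kappa\le j$.

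We have $n=6$ for $\Gamma\times\mathbb S^5$, and $n=11$ for compact subsets of $G\times\mathbb S^5$. Since $n_1=7m$ and $n_2=28m$, the claims about $\kappa$ follow.

The events that $h$ satisfies Assumption 1 with $k=1$ and $s=4$ increase with $K$ to an event of probability one. Choose $K$ so that the probability is at least $\gamma$, and apply Theorem 1. □

Every sensor with $m\le5$ has $\kappa\ge1$. In the worst-case sense of Theorem 4, one generic channel thus attains the best exponent available to any five.

### D. Gaussian measurement noise

With independent noise, the error can be driven to zero by sampling faster, even at a fixed noise variance.

**Theorem 5.** *Fix $T<\infty$. Let $w=0$, and let the readings be taken at times $i/N$ with independent standard Gaussian errors. Under items 1–3 of Assumption 1 and for large $N$, there is a controller with $\|u\|\le U$ that achieves*

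$$\sup_{t\le T}d(Q(t),Q_d(t))\le C_T\Big(\frac{\log N}{N}\Big)^{1/(2k+4)}$$

*with probability at least $1-1/N$. Under the hypotheses of Theorem 4, every controller has error at least $cN^{-1/(2k+4)}$ with probability at least $1/3$ on one of two plants whose $C^s$ distance tends to zero.*

*Proof:* Constants may depend on $T$. Take $a\asymp(\log N/N)^{1/(2k+4)}$ with $Na$ an integer, and fit (4) by least squares to all samples of a probe. The normalized Gram matrix tends to $\int_0^1S(\tau)S(\tau)^Td\tau$. This matrix is positive definite because the continuous curve $S$ spans $\mathcal T$. With $M_j=DJ(Q_j)$, we obtain

$$\hat J_j=J(Q_j)+\alpha_j+O(a^2),\qquad \hat M_j=M_j+\beta_j+O(a).$$

The pair $(\alpha_j,\beta_j)$ is centered Gaussian and independent of the data preceding probe $j$. The entries of $\alpha_j$ have variance $O(a^3/\log N)$, and those of $\beta_j$ have variance $O(a/\log N)$. With probability at least $1-1/(2N)$, all probes satisfy $\|\alpha_j\|\le Ca^{3/2}$ and $\|\beta_j\|\le Ca^{1/2}$.

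Use the feedback (5) with

$$\hat Q_0=1,\qquad \hat Q_j=\hat Q_{j-1}\exp\hat x_j,\qquad \hat x_j=\hat M_j^+(\hat J_j-\hat J_{j-1}),$$

where $^+$ denotes the pseudoinverse. The true increment $x_j=\log(Q_{j-1}^{-1}Q_j)$ is $O(a)$, and $J(Q_j)-J(Q_{j-1})=M_jx_j+O(a^2)$. Hence

$$\hat x_j-x_j=M_j^+(\alpha_j-\alpha_{j-1}-\beta_jx_j)+O(a^2).$$

Put $E_j=\hat Q_jQ_j^{-1}$ and $A_j=\mathrm{Ad}_{Q_j}M_j^+$. Then $A_j-A_{j-1}=O(a)$ and

$$E_j=E_{j-1}\,Q_{j-1}\exp(\hat x_j)\exp(-x_j)\,Q_{j-1}^{-1}.$$

While $|E_{j-1}|\le a^{1/2}$, the Baker–Campbell–Hausdorff formula gives

$$\log E_j-\log E_{j-1}=A_j\alpha_j-A_{j-1}\alpha_{j-1}-A_j\beta_jx_j+O(a^2).$$

The first two terms telescope, and the remainders sum to $O(a)$. Both $A_j$ and $x_j$ are determined before probe $j$. The terms $A_j\beta_jx_j$, stopped if the vehicle leaves $W$, are therefore conditionally Gaussian martingale differences of total variance $O(a^2/\log N)$. By the exponential maximal inequality, all their partial sums are $O(a)$ with probability at least $1-1/(2N)$. Induction with Lemma 3 now gives $|E_j|\le Ca$ and the upper bound.

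For the lower bound, use the plants of Theorem 4 with $\eta=c_1N^{-1/(2k+4)}$ and $a=c_2\eta$. The trajectory that the commands would produce in the first plant is a causal function of the data. Stop the data when this trajectory leaves the tube of radius $a$, or at time $T$. By (14), the two laws of the stopped data have Kullback–Leibler divergence at most $CN\eta^{2k+4}$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/3$.

If the trajectory leaves the tube, the controller fails on the first plant. If it does not, the controller fails on the second. The two failure probabilities sum to at least $2/3$. □

## V. Conclusions and Future Work

A kinematic vehicle does not need an invertible or calibrated sensor to track its true pose. For analytic sensors and known actuation, continuous symmetry is the only obstruction. Under the hypotheses of Theorems 1 and 4, a sensor of order $k$ has optimal noise exponent $1/(k+2)$ when unknown and $1/(k+1)$ when known. An unknown actuation matrix can be learned, up to an automorphism, from the commutators of the commands.

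These results concern small noise or fast sampling, and we have not optimized the constants or tested the controllers experimentally. The probe in Lemma 2 uses $(7^s-1)/6$ readings and switches the velocity quickly. The estimator in Theorem 2 is not claimed to be computationally efficient.

The lower bounds use disturbances that vary in time, and we do not determine the optimal exponent for purely static ones. Shorter probes, vehicles with inertia or underactuation, and sensor fields that change in time are natural next problems.

## References

[1] O. Yago Nieto, A. Anahory Simoes, J. I. Giribet and L. J. Colombo, "Dual-quaternion learning control for autonomous vehicle trajectory tracking with safety guarantees," arXiv:2601.03097, 2026.

[2] T. Beckers, D. Kulić and S. Hirche, "Stable Gaussian process based tracking control of Euler–Lagrange systems," *Automatica*, vol. 103, 2019.

[3] L. Colombo, T. Beckers and J. Giribet, "Aggressiveness-aware learning-based control of quadrotor UAVs with safety guarantees," arXiv:2602.21936, 2026.

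[4] S. Dean and B. Recht, "Certainty equivalent perception-based control," arXiv:2008.12332, 2020.

[5] Z. Mhammedi et al., "Learning the linear quadratic regulator from nonlinear observations," arXiv:2010.03799, 2020.

[6] F. van Breugel, "A nonlinear observability analysis of ambient wind estimation with uncalibrated sensors, inspired by insect neural encoding," arXiv:2106.03974, 2021.

[7] Y. Bagla, "Anchor-free hidden-target seeking via certified self-calibration under correlated odometry," arXiv:2609.27905, 2026.

[8] D. Vissière, A. Martin and N. Petit, "Using distributed magnetometers to increase IMU-based velocity estimation into perturbed area," *Proc. IEEE Conf. Decision and Control*, 2007.

[9] I. Skog, M. Kok, C. Prieur and G. Hendeby, "Magnetic-field-based localization using spatial field variations: Signal processing principles, models, and challenges," arXiv:2602.14181, 2026.

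[10] L. Lindström, I. Skog, M. Lundberg Nordenvaad and A. Gällström, "Can an array of magnetometers replace a DVL: A Cramér–Rao bound analysis," arXiv:2610.31217, 2026.

[11] D. Philipona, J. K. O'Regan and J.-P. Nadal, "Is there something out there? Inferring space from sensorimotor dependencies," *Neural Computation*, vol. 15, 2003.

[12] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[13] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[14] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[15] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[16] G. Klein and D. Murray, "Parallel tracking and mapping for small AR workspaces," *Proc. ISMAR*, 2007.

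[17] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[18] A. Ferone, M. V. Korobkov and A. Roviello, "On some universal Morse–Sard type theorem," arXiv:1706.05266, 2017.

[19] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
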